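\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\def\eps{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Jcl}{\bar J^{cl}_{m,N}}

\title{\LARGE \bf
Planning from a delayed measurement: performance guarantees for risk-averse stochastic predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{empty}

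\begin{abstract}
In this paper, we ask how recent the information should be from which a risk-averse stochastic MPC scheme starts its prediction. For stage costs given by a parameterized risk measure, we optimize from the conditional distribution of the current state given the measurements up to $m$ steps ago, and evaluate the resulting feedback at the current measurement. This scheme connects pathwise MPC ($m=0$) with abstract MPC in random variables ($m=\infty$), and no parameter of the risk measure has to be fitted. Under strict dissipativity with bounded storage and a standard estimate on the optimal value functions, its averaged risk becomes optimal as delay and horizon grow. No mixing assumption is needed, and the bound is asymptotically sharp. For controllable linear-quadratic problems and a class of smooth risk measures, we verify both assumptions and show that the loss decays exponentially in delay and horizon. For the averaged value-at-risk at level $\alpha$, any fixed delay can lose a factor arbitrarily close to $1/\alpha$, and without strictness all finite delays can fail.
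\end{abstract}

\section{Introduction}

A stochastic model predictive control (MPC) scheme can start its prediction from the measured state or from the distribution of the state. For costs in expectation, both choices give the same performance \cite{Schiessl2024}. Schie{\ss}l et al.\ \cite{Source} point out that this fails in general when each stage cost is a risk measure. The scheme started from the distribution can still be analyzed like deterministic MPC, but the number of scenarios needed to represent this distribution typically grows without bound. The scheme started from the measurement is easy to run, but the performance estimates do not carry over to it. For risk measures $\rho(Z)=\inf_\theta\E[\Psi(Z,\theta)]$, the remedy in \cite{Source} is to fix $\theta$. The resulting bound depends on the distance from $\theta$ to an optimal stationary parameter, which is estimated offline.

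The two initializations are the ends of a scale: one conditions on all measurements, the other on none. We ask what happens in between. \emph{Is it enough to hide the last $m$ measurements from the optimizer, and how large must $m$ be?} The controller still reacts to the current state, since the optimizer returns a feedback law. Only the distribution under which risk is assessed is older. We obtain the following answers.
\begin{enumerate}[(i)]
\item Under the usual estimate on the value functions, the scheme guarantees the optimal bound for the risk \emph{conditional} on the information given to the optimizer (Theorem~\ref{thm:cond}). For $m=0$ this controls the mean cost. The actual risk can be much higher than under risk-neutral MPC (Example~\ref{ex:sharp}).
\item If the problem is also strictly dissipative with bounded storage, the actual risk is near-optimal, with an explicit error in terms of $1/(m+1)$ (Theorem~\ref{thm:main}). The plant is not assumed to forget its past. The bound is asymptotically sharp, and strictness cannot be dropped (Examples~\ref{ex:sharp} and~\ref{ex:tie}).
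\item For controllable linear-quadratic problems and strictly monotone risk measures of the form \eqref{eq:oce} below, both assumptions hold. If the risk measure is smooth, the loss is exponentially small in delay and horizon (Theorem~\ref{thm:lq}). This covers the linear example simulated in \cite{Source}.
\end{enumerate}

To our knowledge, this scheme has not been analyzed before, but several ingredients are known. In MPC with chance or risk \emph{constraints} and expected costs, measured and predicted states are combined through indirect feedback \cite{Hewing2020,Schiessl2026} or interpolation \cite{Koehler2022}. Choosing a feedback law on the basis of delayed information is familiar from decentralized control \cite{Nayyar2011}, where the delay is imposed rather than chosen. The loss caused by re-planning with a time-inconsistent objective is discussed in \cite{Rudloff2014}. It is usually avoided by changing the objective to a nested \cite{Singh2019,Sopasakis2019} or an expected conditional \cite{HomemDeMello2016} risk measure, whereas we keep the objective of \cite{Source}. Our proofs use the classical fact that an infimum of expectations is concave in the distribution and hence decreases on average under conditioning \cite{DeGroot1962,ShapiroLi2026}, together with the telescoping argument of economic MPC \cite{Gruene2013}. The main new step is to apply the dissipation inequality to the closed loop conditioned on its own past.

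Section~\ref{sec:2} introduces the problem and the algorithm, and Section~\ref{sec:3} contains the performance estimates. Section~\ref{sec:4} shows their limits by two examples, and Section~\ref{sec:5} concludes.

\section{Setting and preliminaries}\label{sec:2}

\subsection{Problem formulation}

Let $\X,\U,\W$ be Borel spaces and consider
\begin{equation}\label{eq:sys}
X(k+1)=f(X(k),U(k),W(k)),\quad X(0)=x_0,
\end{equation}
with measurable $f$ and \emph{i.i.d.} noise. Controls are causal, i.e., $W(k)$ is independent of all states and controls up to time $k$. The stage cost is $\rho(g(X,U))$, where $g\ge0$ is measurable and
\[
\rho(Z)=\inf_{\theta\in\Theta}\E[\Psi(Z,\theta)]
\]
is a monotone and translative risk measure. The set $\Theta$ need not be finite-dimensional. For measurability we assume that it can be replaced by a countable subset. The main example is the averaged value-at-risk $\mathrm{AV@R}_\alpha$, $\alpha\in(0,1)$, with $\Psi(z,\theta)=\theta+\alpha^{-1}(z-\theta)^+$. Subtracting a constant, we normalize $\rho(0)=0$. Then $\Psi(z,\theta)\ge z$, and hence $\rho(Z)\ge\E[Z]$.

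It is convenient to work with distributions. For $\pi\in\PP(\X\times\U)$ let
\[
\ell(\pi):=\inf_{\theta\in\Theta}\int\Psi(g,\theta)\,d\pi\in[0,\infty],
\]
and let $T\pi$ be the distribution of $f(X,U,W)$ for $(X,U)\sim\pi$. Exchanging infimum and expectation gives
\begin{equation}\label{eq:jensen}
\E[\ell(\pi)]\le\ell(\E[\pi])
\end{equation}
for every random distribution $\pi$.

A \emph{trajectory} is a sequence $\pi_0,\pi_1,\ldots$ in which $\pi_{k+1}$ has state marginal $T\pi_k$. Every causal control generates a trajectory. Conversely, every trajectory is generated by the randomized feedback laws obtained by disintegrating the $\pi_k$. For $\nu\in\PP(\X)$ the optimal control problem is
\begin{equation}\label{eq:ocp}
V_N(\nu):=\inf\sum_{k=0}^{N-1}\ell(\pi_k),
\end{equation}
where the infimum is over trajectories whose initial state marginal is $\nu$. Allowing randomization does not change the value in \cite{Source}: for fixed $\theta_0,\ldots,\theta_{N-1}$, this is a Markov decision problem, in which deterministic feedback laws are sufficient \cite[Ch.~8]{Bertsekas1978}.

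Throughout we assume that the MPC scheme is well defined. That is, $V_N$ is measurable, finite at point masses and attained wherever it is finite, and the first feedback law of a minimizer is selected measurably in $\nu$. All results hold for every such selection.

\begin{lem}\label{lem:concave}
Every random $\nu\in\PP(\X)$ satisfies $\E[V_N(\nu)]\le V_N(\E[\nu])$.
\end{lem}
\begin{proof}
Take a trajectory $(\pi_k)$ starting from $\E[\nu]$ and apply its feedback laws to the initial distribution $\nu$. The resulting $\pi_k^\nu$ are linear in $\nu$, so $\E[\pi_k^\nu]=\pi_k$. By \eqref{eq:jensen}, $\E[V_N(\nu)]\le\sum_k\E[\ell(\pi^\nu_k)]\le\sum_k\ell(\pi_k)$.
\end{proof}

\subsection{MPC with delayed initialization}

Fix a horizon $N\ge2$ and a delay $m\in\N_0\cup\{\infty\}$.

\begin{algorithm}
\caption{Risk-averse MPC with delay $m$}\label{alg}
\begin{algorithmic}
\For{$j=0,1,\ldots$}
\State 1.) Measure $x_j$ and set $t=\max\{j-m,0\}$.
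\State 2.) Propagate $x_t$ through \eqref{eq:sys} with the stored feedback
\State ~~~ laws $\kappa_t,\ldots,\kappa_{j-1}$ to get a distribution $\nu_j$.
\State 3.) Solve \eqref{eq:ocp} for $\nu_j$ and store the first feedback law $\kappa_j$.
\State 4.) Apply the control $\kappa_j(x_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The cases $m=0$ and $m=\infty$ are the pathwise scheme \cite[Alg.~2]{Source} and the abstract scheme \cite[Alg.~1]{Source}. If $\W$ is finite and the feedback laws are deterministic, then $\nu_j$ has at most $|\W|^m$ atoms. Step~3 is then a problem on a scenario tree of depth at most $m+N$, for every $j$.

Let $\F_t$ be generated by the closed-loop states up to time $t$ and the controls before time $t$. It is trivial for $t\le0$. For $t\le k$, let $\pi_{k|t}$ be the conditional distribution of $(X(k),U(k))$ given $\F_t$. By induction, $\kappa_j$ is $\F_{j-m}$-measurable. All feedback laws used in Step~2 are therefore known at time $j-m$. It follows that $\nu_j$ is the conditional distribution of $X(j)$ given $\F_{j-m}$, and that $\pi_{j|j-m}$ is the first element of the optimal trajectory computed in Step~3.

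The averaged closed-loop performance is
\[
\Jcl:=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\ell(\pi_{k|0}).
\]
As in \cite{Source}, it is based on the unconditional risk. For $s\le t\le k$ we have $\pi_{k|s}=\E[\pi_{k|t}\mid\F_s]$, so \eqref{eq:jensen} yields
\begin{equation}\label{eq:mono}
\E[\ell(\pi_{k|t})]\le\E[\ell(\pi_{k|s})].
\end{equation}

\section{Performance of the delayed scheme}\label{sec:3}

\subsection{A guarantee for the conditional risk}

In the following, $\ell^s\ge0$ is a constant that plays the role of the optimal stationary cost. Our first assumption is the estimate by which near-optimality of economic MPC is usually shown, cf.\ \cite{Gruene2013}. It concerns only the problem \eqref{eq:ocp} and does not involve $m$.

\begin{ass}\label{ass:H}
There is $\delta_N\in[0,1)$ such that all $\nu$ with $V_{N-1}(\nu)<\infty$ satisfy
\[
V_N(\nu)\le V_{N-1}(\nu)+\ell^s+\delta_N(1+V_1(\nu)).
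\]
We write $\eps_N:=\delta_N(1+\ell^s)/(1-\delta_N)$.
\end{ass}

This holds with $\delta_N\to0$ under uniform turnpike and continuity properties. Indeed, let $\pi^s$ be stationary, i.e., its state marginal $\nu^s$ equals $T\pi^s$, and let $\ell(\pi^s)=\ell^s$. Then $V_{M+1}(\nu^s)\le\ell^s+V_M(\nu^s)$. If an optimal trajectory for $V_{N-1}(\nu)$ passes through the state distribution $\nu'$, splitting it there gives
\begin{equation}\label{eq:splice}
V_N(\nu)-V_{N-1}(\nu)\le\ell^s+2\sup_M|V_M(\nu')-V_M(\nu^s)|.
\end{equation}

\begin{thm}\label{thm:cond}
Let Assumption~\ref{ass:H} hold and let $m\in\N_0\cup\{\infty\}$. Then the expected conditional risks $R_k:=\E[\ell(\pi_{k|k-m})]$ are finite and
\[
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}R_k\le\ell^s+\eps_N.
\]
\end{thm}
\begin{proof}
We have $\E[\nu_{k+1}\mid\F_{k-m}]=T\pi_{k|k-m}$. Optimality in Step~3 and Lemma~\ref{lem:concave} thus give
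\begin{align*}
V_N(\nu_k)&=\ell(\pi_{k|k-m})+V_{N-1}(T\pi_{k|k-m})\\
&\ge\ell(\pi_{k|k-m})+\E[V_{N-1}(\nu_{k+1})\mid\F_{k-m}].
\end{align*}
Since $V_1(\nu_k)\le\ell(\pi_{k|k-m})$, Assumption~\ref{ass:H} implies
\[
(1-\delta_N)R_k+\E[V_{N-1}(\nu_{k+1})]\le\E[V_{N-1}(\nu_k)]+\ell^s+\delta_N.
\]
By induction all terms are finite. Summing over $k$ and using $V_{N-1}\ge0$ and $(\ell^s+\delta_N)/(1-\delta_N)=\ell^s+\eps_N$ proves the claim.
\end{proof}

For $m=\infty$ this is the desired bound on $\Jcl$. For finite $m$ it is not, because \eqref{eq:mono} points in the wrong direction. It does bound the mean cost, since $\E[g(X(k),U(k))]\le R_k$. As $\mathrm{AV@R}_\alpha(Z)\le\E[Z]/\alpha$ for $Z\ge0$, we obtain
\begin{equation}\label{eq:ratio}
\Jcl\le(\ell^s+\eps_N)/\alpha\quad\text{for }\rho=\mathrm{AV@R}_\alpha
\end{equation}
and every $m$. Example~\ref{ex:sharp} shows that the factor $1/\alpha$ cannot be improved for any fixed finite delay.

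\subsection{Near-optimality under strict dissipativity}

To bound the unconditional risk we use the following property.

\begin{ass}\label{ass:D}
There are $C\ge0$ and a convex, weakly lower semicontinuous $D:\PP(\X\times\U)\to[0,\infty]$ such that:
\begin{enumerate}[(i)]
\item all trajectories and all $K\in\N$ satisfy
\begin{equation}\label{eq:diss}
\sum_{k=0}^{K-1}D(\pi_k)\le C+\sum_{k=0}^{K-1}\big(\ell(\pi_k)-\ell^s\big);
\end{equation}
\item $\ell(\pi)\le\ell^s+\omega(D(\pi))$ whenever $D(\pi)<\infty$, for a continuous, concave, nondecreasing $\omega$ with $\omega(0)=0$.
\end{enumerate}
\end{ass}

\begin{rem}
Part~(i) is the summed form of a distributional dissipation inequality, cf.\ \cite{Schiessl2025}, with rate $D$ and a storage function taking values in $[0,C]$. It implies that no causal control has an averaged cost below $\ell^s$. Part~(ii) expresses strictness.

On compact metric spaces with continuous $g$ and $\Psi(\cdot,\theta)$, both parts follow from strict dissipativity at a stationary $\pi^s$ with bounded storage and any rate $\beta(\mathsf W_1(\pi,\pi^s))$, $\beta\in\mathcal K_\infty$. Here $\mathsf W_r$ is the Wasserstein distance of order $r$. To see this, replace $\beta$ by its convex minorant on the bounded range of $\mathsf W_1$. A suitable $\omega$ exists because $\ell$ is bounded and upper semicontinuous.
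\end{rem}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:H} and~\ref{ass:D} hold and let $m\in\N_0$.
\begin{enumerate}[(i)]
\item For every initial state,
\begin{equation}\label{eq:main}
\ell^s\le\Jcl\le\ell^s+\omega\Big(\eps_N+\frac{C}{m+1}\Big).
\end{equation}
\item Suppose in addition that $D\le\bar D<\infty$ and that \eqref{eq:diss} also holds with $C$ replaced by
\[
L\big(D(\pi_0)+D(\pi_K)\big)+\int h\,d(\pi_K-\pi_0)
\]
for some $L>0$ and a bounded measurable $h:\X\to\R$. Then, with $\tau=\lceil4L\rceil$,
\[
\Jcl\le\ell^s+\omega\big(2\eps_N+2^{-\lfloor m/\tau\rfloor}\bar D\big).
\]
\end{enumerate}
\end{thm}

The modified inequality in (ii) holds, for example, if $D$ is a multiple of the total variation distance to $\pi^s$ and the storage function is Lipschitz continuous in this distance.

\begin{proof}
The lower bound follows from \eqref{eq:diss} and $D\ge0$. Let
\[
b:=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}D(\pi_{k|0}).
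\]
By Assumption~\ref{ass:D}(ii) and concavity of $\omega$, we have $\Jcl\le\ell^s+\omega(b)$ if $b$ is finite. So it suffices to bound $b$. Since $D$ is convex and lower semicontinuous, Jensen's inequality gives the counterpart of \eqref{eq:mono},
\begin{equation}\label{eq:monoD}
\E[D(\pi_{k|t})]\ge\E[D(\pi_{k|s})],\qquad s\le t\le k.
\end{equation}
Moreover, $W(k)$ is independent of $\F_k$ and $U(k)$. Hence, for each $t\ge0$, the conditional distributions $\pi_{t|t},\pi_{t+1|t},\ldots$ almost surely form a trajectory.

(i) Apply \eqref{eq:diss} to the first $m+1$ elements of this trajectory and take expectations. For $t\le k\le t+m$ we have $k-m\le t$, so \eqref{eq:mono} gives $\E[\ell(\pi_{k|t})]\le R_k$. By \eqref{eq:monoD}, $\E[D(\pi_{k|t})]\ge D(\pi_{k|0})$. Therefore
\[
\sum_{k=t}^{t+m}D(\pi_{k|0})\le C+\sum_{k=t}^{t+m}(R_k-\ell^s).
\]
Summing over $t=0,m+1,2(m+1),\ldots$ and using Theorem~\ref{thm:cond} yields $b\le\eps_N+C/(m+1)$.

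(ii) For $r\in\N_0$ let
\[
b_r:=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E[D(\pi_{k|k-r})].
\]
By \eqref{eq:monoD}, $\bar D\ge b_0\ge b_1\ge\ldots\ge b$. Let $r+\tau\le m$. Apply the modified inequality with $K=\tau+1$ to the trajectory starting at $\pi_{t+r|t}$, take expectations, and average over $t$.

On the left, each term $\E[D(\pi_{k|t})]$ is at least $\E[D(\pi_{k|k-r-\tau})]$. On the right, each $\E[\ell(\pi_{k|t})]$ is at most $R_k$. The terms containing $h$ equal $\E[h(X(t+r+\tau+1))-h(X(t+r))]$, and their average tends to zero. Using Theorem~\ref{thm:cond} we obtain
\[
(\tau+1)b_{r+\tau}\le L(b_r+b_{r+\tau+1})+(\tau+1)\eps_N,
\]
and hence $b_{r+\tau}\le b_r/2+\eps_N$. Iterating from $r=0$ gives $b\le2\eps_N+2^{-\lfloor m/\tau\rfloor}\bar D$.
\end{proof}

The proof explains why no mixing assumption is needed. Conditioning on the state at time $t$ can lower the risk of the following stages, but by \eqref{eq:diss} their total cost stays within $C$ of the stationary level from below. A delay of $m$ spreads this amount over $m+1$ stages.

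\subsection{Linear-quadratic problems}

We now verify both assumptions for a class of problems. Let $\X=\R^n$, let $\U$ be a Euclidean space, and let
\begin{equation}\label{eq:lq}
f(x,u,w)=Ax+Bu+w,\quad g(x,u)=x^\top Qx+u^\top Su,
\end{equation}
with $(A,B)$ controllable, $Q,S$ positive definite, and square integrable noise. Let
\begin{equation}\label{eq:oce}
\rho(Z)=\inf_{\theta\in\R}\E[\theta+\psi(Z-\theta)],
\end{equation}
where $\psi$ is convex, Lipschitz continuous and strictly increasing, and has slopes both below and above $1$. We call $\rho$ \emph{smooth} if moreover $\psi\in C^2$ and $(1+|t|)\psi''(t)$ is bounded.

Every proper convex combination of the expectation and $\mathrm{AV@R}_\alpha$ has the form \eqref{eq:oce}. The softplus version of $\mathrm{AV@R}_\alpha$ used in \cite{Source}, with $\psi(t)=\alpha^{-1}\log(1+e^t)$ up to normalization, is smooth.

\begin{thm}\label{thm:lq}
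For problem \eqref{eq:lq}, \eqref{eq:oce} there are constants $\ell^s,c$ and $N_0$ such that Assumptions~\ref{ass:H} and~\ref{ass:D} hold for $N\ge N_0$. For all $N\ge N_0$, $m\in\N_0$ and $x_0\in\R^n$,
\begin{equation}\label{eq:lqpoly}
0\le\Jcl-\ell^s\le c\big(N^{-1/4}+(m+1)^{-1/2}\big).
\end{equation}
If $\rho$ is smooth, then there is $\gamma\in(0,1)$, independent of $N$, $m$ and $x_0$, such that
\begin{equation}\label{eq:lqexp}
0\le\Jcl-\ell^s\le c\,(\gamma^N+\gamma^m).
\end{equation}
\end{thm}

Steps~1 and~2 of the proof follow the method of stationary supporting prices \cite{Arkin1987}. Step~4 is an exponential turnpike argument in the spirit of \cite{Damm2014}.

\begin{proof}
The constants $c$ and $\gamma<1$ depend only on the problem data and may change from line to line. We write $z=(x,u)$, use the inner product with $|z|^2=g(x,u)$, and denote the $L^2$ norm and inner product by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random vector $z$, $\ell(z)$ is the cost of its distribution. As $\psi$ is Lipschitz continuous,
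\begin{equation}\label{eq:lip}
|\ell(z)-\ell(z')|\le c\,\|z-z'\|(\|z\|+\|z'\|).
\end{equation}

\emph{Step 1: The stationary solution.}
Choose $F$ with $(A+BF)^n=0$, substitute $u=Fx+v$, and set
\[
M_i=\begin{pmatrix}I\\F\end{pmatrix}(A+BF)^i,\quad H_0=\begin{pmatrix}0\\I\end{pmatrix},\quad H_{i+1}=M_iB.
\]
Then $M_i=0$ and $H_{i+1}=0$ for $i\ge n$. Extend the noise to negative times and let $\G_k=\sigma(W(i):i<k)$. For a function $y$ of the noise, $y(k)$ denotes its shift by $k$ steps. Each $v\in L^2(\G_0)$ generates the stationary solution
\[
z(k)=\sum_{i\ge0}H_iv(k-i)+\sum_{i\ge0}M_iW(k-1-i).
\]
The function $G(z,\theta):=\theta+\psi(|z|^2-\theta)$ is jointly convex, and $(v,\theta)\mapsto\E[G(z(0),\theta)]$ is convex and continuous. It is coercive, because $\|v\|\le c\|z(0)\|$ and $\psi(t)-t$ grows at least linearly in $|t|$. Let $(v^s,\theta^s)$ be a minimizer, $z^s$ its stationary solution, $\pi^s$ the distribution of $z^s(0)$, and $\ell^s=\ell(\pi^s)$ the minimal value.

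Subgradients of a finite continuous convex integral functional on $L^2$ are pointwise subgradients of the integrand, and the chain rule holds for its composition with a continuous affine map \cite{Rockafellar1974}. Thus there is a $\G_0$-measurable $\xi\in\partial\psi(|z^s(0)|^2-\theta^s)$ such that, with $q=2\xi z^s(0)$, we have $\E[\xi]=1$ and $\sum_i\langle q,H_iv(-i)\rangle=0$ for all $v\in L^2(\G_0)$. By stationarity the last condition means
\begin{equation}\label{eq:foc}
\E\Big[\sum_{i\ge0}H_i^*q(k+i)\,\Big|\,\G_k\Big]=0.
\end{equation}
Furthermore $\xi\ge\xi_0$, where $\xi_0>0$ is the left derivative of $\psi$ at $-\theta^s$. Convexity of $\psi$ gives, for all $z$ and $\theta$,
\begin{equation}\label{eq:point}
\begin{split}
G(z,\theta)\ge{}&G(z^s(k),\theta^s)+q(k)\cdot(z-z^s(k))\\
&+\xi_0|z-z^s(k)|^2+(1-\xi(k))(\theta-\theta^s).
\end{split}
\end{equation}

\emph{Step 2: Dissipativity.}
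By a \emph{solution} we mean a square integrable process $z(k)$, $k\ge0$, which obeys the dynamics and in which $z(k)$ depends only on $\G_k$ and on auxiliary randomness independent of the noise. The trajectories with finite stage costs are exactly the distributions of solutions.

For a solution, let $\Delta z$, $\Delta X$ and $\Delta v$ be its deviations from the stationary solution. Set $d_k=\|\Delta z(k)\|$ and
\[
P(k)=\sum_{i\ge0}M_i^*q(k+i),\qquad\lambda_k=\langle P(k),\Delta X(k)\rangle.
\]
The deviations obey the noise-free dynamics, so $|\lambda_k|+|\lambda_{k+1}|\le c\,d_k$ and
\[
\langle q(k),\Delta z(k)\rangle+\lambda_{k+1}-\lambda_k=\Big\langle\sum_{i\ge0}H_i^*q(k+i),\Delta v(k)\Big\rangle.
\]
The right-hand side vanishes by \eqref{eq:foc}. Taking expectations in \eqref{eq:point} and minimizing over $\theta$ therefore yields
\begin{equation}\label{eq:lower}
\ell(z(k))-\ell^s\ge\xi_0d_k^2+\lambda_k-\lambda_{k+1}.
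\end{equation}
We sum and absorb the two boundary terms by Young's inequality to get
\begin{equation}\label{eq:sum}
\frac{\xi_0}2\sum_{k=0}^{K-1}d_k^2\le c+\sum_{k=0}^{K-1}\big(\ell(z(k))-\ell^s\big).
\end{equation}
Together with \eqref{eq:lip}, this proves Assumption~\ref{ass:D} with $D=\frac{\xi_0}2\mathsf W_2^2(\cdot,\pi^s)$ and $\omega(t)=c(\sqrt t+t)$.

\emph{Step 3: The value functions.}
Let $\sigma^2=1+V_1(\nu)<\infty$, which is comparable to one plus the second moment of $\nu$. The control $v=v^s$ gives $\Delta z(k)=0$ for $k\ge n$, so $V_M(\nu)\le M\ell^s+c\sigma^2$ for all $M$. By \eqref{eq:sum}, optimal solutions satisfy
\begin{equation}\label{eq:turnpike}
\sum_{k=0}^{M-1}d_k^2\le c\sigma^2,
\end{equation}
and in particular $\|z(k)\|\le c\sigma$.

Changing the initial state of a solution while keeping $v$ affects only the first $n$ stages. Couple the initial distributions $\nu'$ and $\nu^s$ optimally, and apply this change to an optimal solution for either of them. With $d=\mathsf W_2(\nu',\nu^s)$, \eqref{eq:lip} gives $|V_M(\nu')-V_M(\nu^s)|\le c\,d(1+d)$ for all $M$. Hence \eqref{eq:splice} shows that
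\begin{equation}\label{eq:delta}
V_N(\nu)-V_{N-1}(\nu)\le\ell^s+c\min_{k\le N-2}d_k(1+d_k)
\end{equation}
along an optimal solution for $V_{N-1}(\nu)$. By \eqref{eq:turnpike}, Assumption~\ref{ass:H} holds with $\delta_N=cN^{-1/2}$ for large $N$. Theorem~\ref{thm:main}(i) now gives \eqref{eq:lqpoly}.

\emph{Step 4: Exponential decay in $N$.}
From now on let $\rho$ be smooth. The Hessian of $G(\cdot,\theta^s)$ is then bounded, and $q(k)=\nabla_zG(z^s(k),\theta^s)$. Choosing $\theta=\theta^s$ in \eqref{eq:oce} gives, for every solution,
\begin{equation}\label{eq:upper}
\ell(z(k))-\ell^s\le c\,d_k^2+\lambda_k-\lambda_{k+1}.
\end{equation}
Take an optimal solution for $V_{N-1}(\nu)$ and an interval $I=\{s,\ldots,t+n-1\}\subseteq\{0,\ldots,N-2\}$ with $t\ge s+n$. Replace $\Delta v(k)$ by zero for $s\le k<t$. This changes neither the stages outside $I$ nor $\lambda_s$ and $\lambda_{t+n}$. On $I$, the new deviation is the response to $\Delta X(s)$ and $\Delta v(t),\ldots,\Delta v(t+n-1)$. Optimality, \eqref{eq:lower} for the old solution and \eqref{eq:upper} for the new one give
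\[
\sum_{k\in I}d_k^2\le c\Big(d_s^2+\sum_{k=t}^{t+n-1}d_k^2\Big).
\]
Removing $n$ indices at both ends of $I$ thus multiplies the sum by at most $1-1/c$. Iterating from \eqref{eq:turnpike} yields $\min_kd_k\le c\sigma\gamma^N$. By \eqref{eq:delta} we may take $\delta_N=c\gamma^N$.

\emph{Step 5: The stationary solution forgets its past.}
Let $z',q',P'$ be the versions of $z^s,q,P$ in which the noise before time $0$ is replaced by an independent copy. In this step, deviations refer to the solution $z'$. Apply \eqref{eq:lower} to $z'$, apply it again with the roles of $z'$ and $z^s$ exchanged, and add. Since both have stage cost $\ell^s$,
\[
2\xi_0d_k^2\le e_k-e_{k+1},\qquad e_k:=\langle P'(k)-P(k),\Delta X(k)\rangle.
\]
As $\|q'(k)-q(k)\|\le c\,d_k$, we have $|e_k|\le c\sum_{i<n}d_{k+i}^2$. By stationarity $d_k\le c$, so the $e_k$ are bounded. Hence $\sum_kd_k^2\le c$, which implies $e_k\to0$ and
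\[
\sum_{k\ge t}d_k^2\le c\sum_{k=t}^{t+n-1}d_k^2\quad\text{for all }t\ge0.
\]
The tail sums therefore decay geometrically. By stationarity, resampling the noise before time $k-m$ changes $z^s(k)$ and $q(k)$ by at most $c\gamma^m$ in $L^2$.

\emph{Step 6: The closed loop.}
Let $z$ be the closed loop of Algorithm~\ref{alg}. It is a solution, since $\|z(k)\|^2\le R_k<\infty$. For given $k$, let $z',q',\xi'$ be the versions of $z^s(k),q(k),\xi(k)$ with the noise before time $k-m$ resampled. They are independent of $\F_{k-m}$.

Use \eqref{eq:point} for these versions at the point $z(k)$ and condition on $\F_{k-m}$. The last term vanishes because $\E[\xi'\mid\F_{k-m}]=1$. Minimizing over $\theta$ and taking expectations gives
\begin{align*}
R_k-\ell^s&\ge\xi_0\|z(k)-z'\|^2+\langle q',z(k)-z'\rangle\\
&\ge\xi_0d_k^2+\lambda_k-\lambda_{k+1}-c\gamma^m(1+d_k),
\end{align*}
where the second line uses Steps~5 and~2. We sum over $k$, apply Young's inequality, and use Theorem~\ref{thm:cond} with Step~4 to obtain
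\[
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}d_k^2\le c\,(\gamma^N+\gamma^m).
\]
Finally, summing \eqref{eq:upper} gives $\sum_{k<K}(\ell(z(k))-\ell^s)\le c+c\sum_{k<K}d_k^2$. This proves \eqref{eq:lqexp}.
\end{proof}

\begin{rem}
In the smooth case, an accuracy $\eps$ is reached with $m+N=O(\log(1/\eps))$. For a fixed problem with finite $\W$, the scenario tree thus has a size polynomial in $1/\eps$. The exact $\mathrm{AV@R}_\alpha$ is not covered by Theorem~\ref{thm:lq}, since its $\psi$ is not strictly increasing. We do not claim that the exponents in \eqref{eq:lqpoly} are optimal.
\end{rem}

\section{Examples}\label{sec:4}

Both of the following systems are finite. The state consists of an uncontrolled part and a component $y$, the cost is $g=y$, and a control affects only the next value of $y$. Step~3 of Algorithm~\ref{alg} therefore selects a feedback law that minimizes the risk of the next $y$, for every $N\ge2$.

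\begin{example}[The bounds are sharp]\label{ex:sharp}
Let $\rho=\mathrm{AV@R}_\alpha$, $M\in\N_0$, $a\in(0,\alpha]$ and $p\in(\alpha,1)$. The state is $(s_0,\ldots,s_M,y)$ with $s_i\in\{0,1\}$, the control is $u\in\{0,1\}$, and
\begin{gather*}
s_i^+=s_{i+1}\quad(i<M),\qquad s_M^+=W_1,\\
y^+=s_0\big((1-u)W_2+up\big).
\end{gather*}
Here $W_1,W_2$ are independent Bernoulli variables with means $a$ and $\alpha$. Thus a hazard $s_0=1$ is announced $M$ steps ahead. It causes a unit loss with probability $\alpha$, unless the premium $p$ is paid. For $u\equiv0$ the stationary cost is $\ell^s=a$.

We first check the assumptions. Let $D(\pi)=(\int g\,d\pi-a\alpha)^+$. Since $\ell(\pi)\le\int g\,d\pi/\alpha$, Assumption~\ref{ass:D}(ii) holds with $\omega(t)=t/\alpha$. For $k\ge M+2$, the event $y(k)>0$ has probability at most $a\le\alpha$ along any trajectory. Hence
\begin{equation}\label{eq:late}
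\ell(\pi_k)=\alpha^{-1}\int g\,d\pi_k\ge a,
\end{equation}
with equality exactly if no premium is paid. For these $k$ we have $D(\pi_k)\le\ell(\pi_k)-a$, and for the first $M+2$ stages we have $D(\pi_k)\le\ell(\pi_k)$. So \eqref{eq:diss} holds with $C=(M+2)a$. By \eqref{eq:late}, Assumption~\ref{ass:H} holds with $\delta_N=0$ for $N\ge M+3$.

If $m\le M$, then $s_0$ is deterministic under $\nu_j$. If $s_0=1$, paying with probability $t$ gives the next stage the risk $1-t+tp$, so the scheme always pays. This results in
\[
\Jcl=\frac{p}{\alpha}\,\ell^s\qquad\text{for all }m\le M.
\]
In contrast, risk-neutral MPC never pays, because $p>\alpha$, and attains the optimal risk $\ell^s$. By the computation in \eqref{eq:late}, so does every delay $m>M$.

Letting $p\to1$ shows that the factor in \eqref{eq:ratio} is optimal for each fixed delay. For $\alpha=0.05$ and $M=0$, the pathwise risk-averse scheme has almost $20$ times the risk of risk-neutral MPC. Moreover, for $m=M$ and $N\ge M+3$ the loss is
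\[
\Jcl-\ell^s=(p-\alpha)\,\frac{m+1}{m+2}\;\omega\Big(\frac{C}{m+1}\Big).
\]
The factor in front of $\omega$ can be arbitrarily close to one. For large $M$, any value $C>0$ can be kept fixed by choosing $a=C/(M+2)$. Thus neither the order $1/m$ nor the constant in \eqref{eq:main} can be improved uniformly over all problems satisfying the assumptions.
\end{example}

\begin{example}[Strictness cannot be dropped]\label{ex:tie}
Let $\rho=\mathrm{AV@R}_{1/2}$. The state is $(s,y)$, where $s\in\{-1,1\}$ changes its sign with probability $1/4$ in each step. Hence $\E[s(j)\mid\F_{j-m}]=2^{-m}s(j-m)$ for $j\ge m$. For $u=0$ we set $y^+=1$. For $u=1$ we set $y^+=4$ with probability $(2+s)/16$ and $y^+=0$ otherwise, independently of the sign change.

The infimum defining $\rho(y^+)$ is attained at $\theta=0$ or $\theta=1$. So $\rho(y^+)$ is the smaller of
\begin{equation}\label{eq:two}
\begin{gathered}
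1+\tfrac12\E[s]+\E[(1-u)(1-\tfrac s2)]\quad\text{and}\\
1+\tfrac38\E[u(2+s)].
\end{gathered}
\end{equation}
The unique optimal feedback is $u\equiv1$ if $\E[s]<0$ and $u\equiv0$ if $\E[s]>0$. Every trajectory satisfies $\ell(\pi_k)\ge1-2^{-k}$, and $u\equiv0$ gives the stationary cost $\ell^s=1$. Thus the problem is optimally operated at a stationary distribution, Assumption~\ref{ass:H} holds with $\delta_N=0$, and \eqref{eq:diss} holds with $C=2$ and $D=0$. By Theorem~\ref{thm:cond}, the abstract scheme $m=\infty$ is optimal.

For finite $m$ and $j\ge m$, however, the scheme applies $u(j)=1$ exactly if $s(j-m)=-1$. Hence $\E[u(j)]\to1/2$ and $\E[u(j)s(j)]\to-2^{-m-1}$. Inserting this into \eqref{eq:two} gives
\[
\Jcl=1+\tfrac38\big(1-2^{-m-1}\big)\ge\tfrac{19}{16}.
\]
The performance even deteriorates as $m$ grows, although the old measurement becomes almost uninformative. The remaining information breaks the tie between two optimal regimes, and their mixture is riskier than either of them.
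\end{example}

\section{Conclusion}\label{sec:5}

We analyzed a family of risk-averse MPC schemes that lies between the pathwise and the abstract scheme of \cite{Source}. Under strict dissipativity with bounded storage and the usual value function estimate, a finite delay in the initialization gives near-optimal averaged risk without knowledge of the optimal parameter. For the smooth linear-quadratic problems of Theorem~\ref{thm:lq}, the loss is exponentially small in delay and horizon. The price is a larger scenario tree and a strictness assumption on the original problem, which the fixed-parameter scheme of \cite{Source} does not impose. Open questions include the exact averaged value-at-risk in the linear-quadratic case, and robustness to model errors, under which the measured state may leave the support of the predicted distribution.

\begin{thebibliography}{99}

\bibitem{Source}
J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une.
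Towards turnpike-based performance analysis of risk-averse stochastic predictive control.
arXiv:2504.00701, 2025.

\bibitem{Schiessl2024}
J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une.
Near-optimal performance of stochastic economic MPC.
In \emph{Proc. 63rd IEEE Conf. Decision and Control}, 2024.

\bibitem{Hewing2020}
L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger.
Recursively feasible stochastic model predictive control using indirect feedback.
\emph{Automatica}, 119, 2020.

\bibitem{Schiessl2026}
J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une.
Closed-loop analysis of linear stochastic MPC with risk-averse constraints.
arXiv:2604.11183, 2026.

\bibitem{Koehler2022}
J.~K\"ohler and M.~N. Zeilinger.
Recursively feasible stochastic predictive control using an interpolating initial state constraint.
\emph{IEEE Control Systems Letters}, 6, 2022.

\bibitem{Nayyar2011}
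A.~Nayyar, A.~Mahajan, and D.~Teneketzis.
Optimal control strategies in delayed sharing information structures.
\emph{IEEE Trans. Automat. Control}, 56(7), 2011.

\bibitem{Rudloff2014}
B.~Rudloff, A.~Street, and D.~M. Vallad\~ao.
Time consistency and risk averse dynamic decision models: Definition, interpretation and practical consequences.
\emph{European J. Oper. Res.}, 234(3), 2014.

\bibitem{Singh2019}
S.~Singh, Y.~Chow, A.~Majumdar, and M.~Pavone.
A framework for time-consistent, risk-sensitive model predictive control: Theory and algorithms.
\emph{IEEE Trans. Automat. Control}, 64(7), 2019.

\bibitem{Sopasakis2019}
P.~Sopasakis, D.~Herceg, A.~Bemporad, and P.~Patrinos.
Risk-averse model predictive control.
\emph{Automatica}, 100, 2019.

\bibitem{HomemDeMello2016}
T.~Homem-de-Mello and B.~K. Pagnoncelli.
Risk aversion in multistage stochastic programming: A modeling and algorithmic perspective.
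\emph{European J. Oper. Res.}, 249(1), 2016.

\bibitem{DeGroot1962}
M.~H. DeGroot.
Uncertainty, information, and sequential experiments.
\emph{Ann. Math. Statist.}, 33(2), 1962.

\bibitem{ShapiroLi2026}
A.~Shapiro and Y.~Li.
Statistical robustness and time consistency in risk averse optimization.
arXiv:2611.23640, 2026.

\bibitem{Gruene2013}
L.~Gr\"une.
Economic receding horizon control without terminal constraints.
\emph{Automatica}, 49(3), 2013.

\bibitem{Bertsekas1978}
D.~P. Bertsekas and S.~E. Shreve.
\emph{Stochastic Optimal Control: The Discrete Time Case}.
Academic Press, 1978.

\bibitem{Schiessl2025}
J.~Schie{\ss}l, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une.
On the relationship between stochastic turnpike and dissipativity notions.
\emph{IEEE Trans. Automat. Control}, 70, 2025.

\bibitem{Arkin1987}
V.~I. Arkin and I.~V. Evstigneev.
\emph{Stochastic Models of Control and Economic Dynamics}.
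Academic Press, 1987.

\bibitem{Damm2014}
T.~Damm, L.~Gr\"une, M.~Stieler, and K.~Worthmann.
An exponential turnpike theorem for dissipative discrete time optimal control problems.
\emph{SIAM J. Control Optim.}, 52(3), 2014.

\bibitem{Rockafellar1974}
R.~T. Rockafellar.
\emph{Conjugate Duality and Optimization}.
SIAM, 1974.

\end{thebibliography}

\end{document}
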